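# Spatial Coupling without Initialization: Thresholds of Iterative Multiuser Detection for Asynchronous CDMA in One and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling raises the belief-propagation (BP) threshold of code-division multiple-access (CDMA) systems to the individually-optimal (IO) threshold. This result requires an initialized boundary, and it lets the number of users grow before the length of the chain. This paper treats the opposite order of limits. Users arrive according to a Poisson process, with $K$ active on average. They send randomly spread binary packets over a Gaussian channel and are coupled only by the overlaps of their packets. Performance is evaluated by density evolution in the long-packet limit, at any noise level for which the BP and IO thresholds differ. For one-dimensional coupling, when $K\to\infty$ after the length, the receiver has a sharp threshold strictly between the BP and IO thresholds, with or without initialization. This threshold is the load at which two large-deviation exponents cross. It is at most $12$ at every signal-to-noise ratio, whereas the IO threshold is unbounded. In two or more dimensions, the receiver attains the IO performance with no initialization at every load other than the IO threshold, and its gap to that threshold is $O(\sqrt{\ln K/K})$. Without initialization, the gain over the BP threshold takes at least exponentially many iterations in $K$.

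**Index Terms.** CDMA, spatial coupling, threshold saturation, random access, density evolution, large deviations, percolation.

## I. Introduction

The individually-optimal (IO) receiver minimizes the bit error rate (BER) of a code-division multiple-access (CDMA) system, but its complexity is prohibitive. For random spreading, its large-system performance is given by the global minimizer of a scalar free energy [2], [3]. Iterative detection based on belief propagation (BP) [4] stops at the worst stationary point of that free energy. At high signal-to-noise ratio (SNR), BP therefore becomes interference-limited at a load $\beta_{\rm BP}$ smaller than the IO threshold $\beta_{\rm IO}$.

Spatial coupling [5] closes this gap. Takeuchi, Tanaka, and Kawabata [1] arranged CDMA systems on a circle and reduced the load in a short initialization phase. Reliable decisions then spread from that phase through the whole system for $\beta<\beta_{\rm IO}$. See also [6] and the general treatments [7]–[9]. These analyses take the number of users to infinity first. In that order of limits, a homogeneous system without initialization gains nothing.

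A continuously operating system has a fixed number of users and an unbounded length. It is noted in [1, Sec. VI-B] that propagation is then a random event, which becomes less likely as the chain grows. The aim of this paper is to determine what remains of threshold saturation in this regime. We use asynchronous random access, in which no coupling is designed and the load fluctuates because the arrivals are random. The results are as follows.

1. In one dimension there is a third threshold $\beta_\dagger$, with $\beta_{\rm BP}<\beta_\dagger<\beta_{\rm IO}$. Below it, initialization is unnecessary. Above it, initialization is useless and the receiver performs like uncoupled BP. We also determine the threshold of a terminated chain whose length is exponential in the mean number $K$ of active users (Theorem 1).
2. The one-dimensional system remains interference-limited at arbitrarily high SNR (Theorem 2).
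3. In two or more dimensions, for example time and frequency, threshold saturation holds without any initialization (Theorem 3).

Two kinds of rare events are responsible. A local shortage of users starts a wave of reliable decisions, and a local excess stops it. On a line, the more frequent event decides the outcome. In a plane, the wave goes around the obstacles.

The packet length tends to infinity first throughout. We thus analyze fluctuations of the arrivals, and not the fluctuations of signatures and noise in the finite systems simulated in [1].

Coupling by staggered packets was studied in [10], and the boundary effect in asynchronous coded ALOHA in [11]. Waves in tail-biting codes were triggered deliberately in [12], and finite-length failures of the wave were analyzed in [13]. Multi-dimensional coupling was proposed in [14] as protection against bursts. The closest work to Theorem 3 is that of Kasai [15], who showed for the erasure channel that shortening a bounded region suffices in a deterministic multi-dimensional system. In the present work nothing is shortened and the medium contains arbitrarily strong obstacles. To our knowledge, the threshold $\beta_\dagger$ has not appeared before.

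Several ideas in the proofs are borrowed. The coupled potential is that of [7], [9]. Translating a compactly supported comparison profile is classical for reaction-diffusion equations [16], [17] and is also used in [15]. Growth from rare droplets is the basic mechanism of bootstrap percolation [18].

Section II defines the system and Section III states the results. Section IV constructs the comparison profiles. Sections V and VI contain the proofs for one dimension and for higher dimensions, and Section VII concludes the paper.

### A. Notation

Let $Q=[-\frac12,\frac12]^d$ and $B_R=[-R,R]^d$. A *profile* is a bounded, measurable, nonnegative function on $\mathbb R^d$. Constants are identified with constant profiles, and $S_z=S(\cdot-z)$. Lipschitz constants refer to the $\ell^1$ norm.

Locally finite measures carry the vague topology and are identified with their densities when these exist. In particular, $1$ denotes Lebesgue measure. The measure $\nu$ seen from $z$ is $\theta_z\nu=\nu(z+\cdot)$. The abbreviation w.h.p. means with probability tending to one as $K\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $K$ or $\delta$.

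For the scalar Gaussian channel with uniform $\pm1$ input and SNR $s$, let $J(s)$ be the mutual information and $\xi(s)$ the minimum mean-squared error. It is known that $2J'=\xi$, and that $-\xi'$ is the mean of the squared posterior variance [19]. Hence $0<-\xi'\le\xi$, so that
$$\xi(s+\epsilon)\ge e^{-\epsilon}\xi(s),\qquad s,\epsilon\ge0. \tag{1}$$

## II. System Model

### A. Asynchronous CDMA Systems

Chips fill $\mathbb R^d$ with density $n$. Users are located at the points $x_k$ of a Poisson process of intensity $K$. User $k$ sends $\lfloor\beta n/K\rfloor$ independent uniform $\pm1$ symbols on the chips in $x_k+Q$. Each symbol has its own signature, with independent $\mathcal N(0,1/n)$ entries on those chips. The noise variance is $\sigma^2$, and we write $M=1/\sigma^2$. The receiver knows the locations and the signatures.

On average, $K$ users are active on a chip and $\beta$ symbols are sent per chip. Let
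$$\mu=\frac1K\sum_k\delta_{x_k}.$$

### B. Density Evolution

For a load measure $\nu$ and a profile $s$, define
$$T_\nu s(x)=\int_{x+Q}\frac{dt}{\sigma^2+\int_{t+Q}\xi(s(y))\,\nu(dy)}. \tag{2}$$

Consider first a system with finitely many users. The boundaries of their cubes divide the chips into finitely many groups, so the signature matrix consists of finitely many i.i.d. Gaussian blocks. The state-evolution theorem for such matrices [20], [9] applies to approximate message passing, the Gaussian approximation of BP. It states that, for each fixed iteration $i$, as $n\to\infty$ the decision statistics of user $k$ have the empirical law of the output of a scalar Gaussian channel with SNR $s^{(i)}(x_k)$, where
$$s^{(0)}=0,\qquad s^{(i+1)}=T_{\beta\mu}s^{(i)}. \tag{3}$$
All our results concern the density-evolution (DE) equation (3). Replacing $\mu$ by $1$ gives the continuum limit of the DE equations in [1].

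By monotonicity, the limits
$$\underline s=\lim_{i\to\infty}T^i_{\beta\mu}0,\qquad \overline s=\lim_{i\to\infty}T^i_{\beta\mu}M$$
exist. They are the smallest and the largest fixed point of $T_{\beta\mu}$. The receiver achieves the signal-to-interference ratio (SIR) $\underline s$, while $\overline s$ corresponds to a genie-aided start.

These objects describe large finite systems with $K$ fixed, whether terminated or circular. Every fixed point of a finite system lies between the $i$th iterates from $0$ and from $M$, which involve only users within distance $i$. The SIR at a typical location is therefore asymptotically between $\underline s$ and $\overline s$.

For $d=1$, the limit achieved by the receiver is exactly $\underline s$. Indeed, gaps longer than one between consecutive arrivals cut the system into finite pieces that share no chip. An initialization phase affects only the pieces that it meets.

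### C. Uncoupled System

On constant profiles, $T_\beta$ acts as
$$h_\beta(s)=\frac1{\sigma^2+\beta\xi(s)}.$$
Let $s_-(\beta)$ and $s_+(\beta)$ be the smallest and largest fixed points of $h_\beta$. For $0<s<M$, the sign of $h_\beta(s)-s$ is that of $\Lambda(s)-\beta$, where $\Lambda(s)=(1/s-\sigma^2)/\xi(s)$. The following lemma justifies the usual bistable picture.

**Lemma 1.** There is $\sigma_c>0$ with the following properties. If $\sigma\ge\sigma_c$, then $\Lambda$ is strictly decreasing. If $\sigma<\sigma_c$, there are $1<s_1<s_2<M$ such that $\Lambda'>0$ on $(s_1,s_2)$ and $\Lambda'<0$ on $(0,s_1)\cup(s_2,M)$.

*Proof:* See the Appendix. ∎

We assume $\sigma<\sigma_c$ from now on. Then $\beta_{\rm BP}=\Lambda(s_1)$. For $\beta_{\rm BP}<\beta<\Lambda(s_2)$ there are exactly three fixed points, and
$$s_-<s_1<s_{\rm u}<s_2<s_+.$$
The points $s_\pm$ decrease with $\beta$ and satisfy $h_\beta'(s_\pm)<1$. The unstable point $s_{\rm u}$ increases with $\beta$.

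The SIR $s_{\rm IO}(\beta)$ of the IO receiver in the uncoupled system is the minimizer, when it is unique, of the free energy [2], [3]
$$F_\beta(s)=\beta J(s)+\tfrac12\left[\sigma^2s-\ln(\sigma^2s)-1\right].$$
As in [1], we also use the potential
$$f_\beta(s)=\ln(\sigma^2+\beta\xi(s))+\beta[2J(s)-s\xi(s)].$$
It satisfies $f_\beta'(s)=\beta\xi'(s)[h_\beta(s)-s]$ and equals $2F_\beta+\ln\sigma^2$ at fixed points.

The difference $F_\beta(s_+)-F_\beta(s_-)$ has derivative $J(s_+)-J(s_-)>0$ in $\beta$. It changes sign at a unique load $\beta_{\rm IO}\in(\beta_{\rm BP},\Lambda(s_2))$. Thus $s_{\rm IO}=s_+$ below $\beta_{\rm IO}$, and $s_{\rm IO}=s_-$ above it. At 10 dB, $\beta_{\rm BP}\approx1.731$ and $\beta_{\rm IO}\approx1.983$ [1].

## III. Main Results

### A. One-Dimensional Coupling

A *fluctuation* is a density $\rho\ge0$ on $\mathbb R$ with finite cost
$$I(\rho)=\int(\rho\ln\rho-\rho+1)\,dx.$$
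A *supersolution* for $\nu$ is a profile $S$ with $T_\nu S\le S$.

**Definition 1.** Let $\beta_{\rm BP}<\beta<\beta_{\rm IO}$.

- A fluctuation $\rho$ is a *nucleus* at load $\beta$ if $\beta\rho$ has no supersolution with $\limsup_{|x|\to\infty}S<s_{\rm u}(\beta)$.
- It is a *barrier* at load $\beta$ if $\beta\rho$ has a supersolution with $\liminf_{x\to-\infty}S\ge s_+(\beta)$ and $\limsup_{x\to+\infty}S<s_{\rm u}(\beta)$.

Let $E_{\rm n}(\beta)$ and $E_{\rm b}(\beta)$ be the infima of $I$ over nuclei and over barriers, respectively.

**Proposition 1.**

1. $E_{\rm n}$ is positive, finite, and nondecreasing. As $\beta\downarrow\beta_{\rm BP}$, we have $E_{\rm n}(\beta)=O(\beta-\beta_{\rm BP})$.
2. $\beta E_{\rm b}(\beta)$ is nonincreasing, and $E_{\rm b}(\beta)\ge c(\beta_{\rm IO}-\beta)^2$. Near $\beta_{\rm IO}$, also $E_{\rm b}(\beta)\le C(\beta_{\rm IO}-\beta)^2$.

*Proof:* See Section V-A. ∎

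**Definition 2.** For $0<a\le\infty$, let
$$\beta_\dagger(a)=\sup\big\{\beta\in(\beta_{\rm BP},\beta_{\rm IO}):\ \min\{a,E_{\rm n}(\beta)\}<E_{\rm b}(\beta)\big\},$$
and let $\beta_\dagger=\beta_\dagger(\infty)$.

**Theorem 1.** Let $d=1$ and $\sigma<\sigma_c$. Restrict the arrivals to $[-L_1,L_2]$, where $K^{-1}\ln L_j\to a\in(0,\infty]$ for $j=1,2$. The stationary system $L_1=L_2=\infty$ is included. As $K\to\infty$, in probability,
$$\underline s(0)\to\begin{cases}s_+(\beta)&\text{if }\beta<\beta_\dagger(a),\\ s_-(\beta)&\text{if }\beta>\beta_\dagger(a).\end{cases}$$
Furthermore, $\beta_{\rm BP}<\beta_\dagger(a)<\beta_{\rm IO}$, and $\beta_{\rm IO}-\beta_\dagger(a)=\Theta(\sqrt a)$ as $a\to0$.

*Proof:* See Section V-C. ∎

In this scaling, a terminated chain of length $L$ needs $K=\Theta(\delta^{-2}\ln L)$ users to operate within a small fixed distance $\delta$ of $\beta_{\rm IO}$. As the chain grows, its threshold decreases until it reaches $\beta_\dagger$, where the system begins to initialize itself.

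**Theorem 2.** For the stationary system with $d=1$ and $\beta\ge12$, we have $\underline s(0)\le1$ w.h.p. In particular, $\beta_\dagger\le12$ for every $\sigma<\sigma_c$.

*Proof:* See Section V-D. ∎

An SIR of at most one means a BER above $0.15$. In contrast, $F_\beta(s_{\rm IO})\le F_\beta(M)\le\beta\ln2$ gives $s_{\rm IO}\ge4^{-\beta}M/e$. Thus the BER of the IO receiver vanishes at every fixed load as $\sigma\to0$. Since $s_-\le1$ for $\beta\ge e$ by (1), it also follows that $\beta_{\rm IO}\to\infty$.

### B. Coupling in Two or More Dimensions

**Theorem 3.** Consider the stationary system with $d\ge2$ and $\sigma<\sigma_c$. For every $\eta>0$ there is $C_0$ such that, for all large $K$ and $\delta_K=C_0\sqrt{\ln K/K}$,
$$\Pr\{\underline s(0)<s_+(\beta_{\rm IO})-\eta\}\le1/K\quad\text{if }\beta\le\beta_{\rm IO}-\delta_K,$$
$$\Pr\{\overline s(0)>s_-(\beta_{\rm IO})+\eta\}\le1/K\quad\text{if }\beta\ge\beta_{\rm IO}+\delta_K.$$
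For every fixed $\beta\ne\beta_{\rm IO}$, both $\underline s(0)$ and $\overline s(0)$ converge in probability to $s_{\rm IO}(\beta)$ as $K\to\infty$.

*Proof:* See Section VI. ∎

Hence a receiver that starts with no information performs asymptotically as well as one that starts with the help of a genie.

**Remark 1.** The fixed points are $M$-Lipschitz, and $\mu(Q)$ is bounded in $L^2$. In the stationary systems, the limits above therefore hold for all but a vanishing fraction of the users.

**Remark 2.** Self-initialization is slow. For $\beta>\beta_{\rm BP}$, the inequality $T_{\beta\mu}s_1\le s_1$ fails on a given unit cube with probability at most $e^{-cK}$. By a union bound, w.h.p. $s^{(i)}(0)\le s_1$ for all $i\le e^{c'K}$. This is why the phenomenon is invisible when $K\to\infty$ first.

## IV. Comparison Profiles

### A. Basic Properties

**Lemma 2.**

1. $T_\nu s$ increases with $s$ and decreases with $\nu$. It is at most $M$ and is $M$-Lipschitz. Its value at $x$ depends only on $s$ and $\nu$ in $x+B_1$.
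2. For $\epsilon\ge0$,
$$T_{e^\epsilon\nu}(s+\epsilon)\le T_\nu s\le T_{e^{-\epsilon}\nu}\big((s-\epsilon)_+\big). \tag{4}$$
3. For a density $\rho$,
$$|T_{\beta\rho}s(x)-T_\beta s(x)|\le\beta M^2\int_{x+B_1}|\rho-1|. \tag{5}$$
4. Let $s$ be continuous almost everywhere, and let $\nu_j\to\nu$ with $\nu$ absolutely continuous. Then $T^k_{\nu_j}s\to T^k_\nu s$ locally uniformly for each $k\ge1$.

*Proof:* Parts 1 and 3 follow from (2), and part 2 follows from (1). In part 4, the inner integral of (2) converges for each $t$, because the discontinuities of its integrand form a $\nu$-null set. Dominated convergence and the Lipschitz bound give the case $k=1$. Induction gives the rest. ∎

Monotone limits of iterates are fixed points, and the convergence is locally uniform. Also, $\mu\to1$ in probability, so part 4 gives $T^k_{\beta\mu}s\to h_\beta^k(s)$ for each constant $s$. Applying this to $s=0,s_1,s_2,M$ and letting $k\to\infty$ gives two criteria. Let $S$ be either $\underline s$ or $\overline s$.

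- **(U+)** If $\beta<\Lambda(s_2)$ and $S\ge s_2$ w.h.p. on each fixed bounded set, then $S(0)\to s_+(\beta)$ in probability.
- **(U−)** If $\beta>\beta_{\rm BP}$ and $S\le s_1$ w.h.p. on each fixed bounded set, then $S(0)\to s_-(\beta)$ in probability.

### B. Droplets and Holes

**Lemma 3.** Let $s^*$ minimize $f_\beta$, let $R\ge1$, and let $b\in\{0,M\}$. There is a profile $g$ with values between $b$ and $s^*$ such that $g=b$ outside $B_R$, $g=T_\beta g$ on $B_R$, and
$$\int_{B_R}[f_\beta(g)-f_\beta(s^*)]\,dx\le CR^{d-1}. \tag{6}$$
The constant is uniform for bounded $\beta$. If $d=1$ and $b=M$, then $g$ is even and nondecreasing in $|x|$.

*Proof:* Start with $s^*$ on $B_R$ and $b$ outside. Iterate $T_\beta$ on $B_R$, keeping the outside value fixed. The iterates decrease if $b=0$ and increase if $b=M$. Let $g$ be their limit. The last assertion holds because averaging over a symmetric interval preserves even functions that are monotone in $|x|$.

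Define
$$\Phi(s)=\int_{B_R+Q}\ln\Big(\sigma^2+\beta\int_{t+Q}\xi(s)\,dy\Big)dt+\beta\int_{B_R}[2J(s)-s\xi(s)]\,dx.$$
Let $s'$ be the iterate after $s$. By concavity of the logarithm, the first term increases by at most $\beta\int_{B_R}s'[\xi(s')-\xi(s)]$. Since $J$ is concave,
$$\Phi(s')-\Phi(s)\le\beta\int_{B_R}[2J(s')-2J(s)-\xi(s)(s'-s)]\le0.$$
Hence $\Phi(g)\le|B_R|f_\beta(s^*)+CR^{d-1}$. Jensen's inequality in the first term gives $\Phi(g)\ge\int_{B_R}f_\beta(g)-CR^{d-1}$. These two bounds prove (6). ∎

The next lemma constructs a *droplet* $D$ and a *hole* $H$. Each can move in any direction where the load is close to its mean.

**Lemma 4.** Fix $\eta>0$. For all sufficiently small $\delta>0$, there are $\epsilon=c\delta$, $R=C/\delta$, and almost everywhere continuous profiles $D,H$ with the following properties.

1. $D=0$ outside $B_R$, $\sup D<s_+(\beta_{\rm IO}-\delta)$, and $D(0)\ge s_+(\beta_{\rm IO})-\eta$.
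2. $H=M$ outside $B_R$, $\inf H\ge c$, and $H(0)\le s_-(\beta_{\rm IO})+\eta$.
3. With $\tau=\epsilon/(2M)$, for every $\nu$ and every $\|z\|_1\le\tau$,
$$T_\nu D\ge T_{\beta_{\rm IO}-\delta}D-\epsilon/2\ \text{ on }B_{R+1}\quad\Longrightarrow\quad T_\nu D\ge D_z, \tag{7}$$
$$T_\nu H\le T_{\beta_{\rm IO}+\delta}H+\epsilon/2\ \text{ on }B_{R+1}\quad\Longrightarrow\quad T_\nu H\le H_z. \tag{8}$$

*Proof:* Let $\beta_1=\beta_{\rm IO}-\delta/2$ and $s^*=s_+(\beta_1)$. By Section II-C, $f_{\beta_1}(s)-f_{\beta_1}(s^*)\ge c\delta$ whenever $s\in[0,M]$ and $|s-s^*|\ge\eta/2$.

Apply Lemma 3 at load $\beta_1$, with $b=0$ and a radius that is a large multiple of $1/\delta$. By (6), $g>s^*-\eta/2$ at some point. Translate that point to the origin, and let $R$ be twice the radius. Choose $\epsilon=c\delta\le\eta/2$ with $e^\epsilon(\beta_{\rm IO}-\delta)\le\beta_1$, and set $D=(g-\epsilon)_+$. Part 1 follows.

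Put $G=T_{\beta_1}g$. By (4), $T_{\beta_{\rm IO}-\delta}D\ge G$. Wherever $D_z(x)>0$,
$$D_z(x)=G(x-z)-\epsilon\le G(x)-\epsilon/2.$$
This proves (7).

For the hole, use $\beta_1=\beta_{\rm IO}+\delta/2$, $s^*=s_-(\beta_1)$, $b=M$, and $H=\min\{g+\epsilon,M\}$, with $e^\epsilon\beta_1\le\beta_{\rm IO}+\delta$. Now $T_{\beta_{\rm IO}+\delta}H\le G$, and $H_z\ge G+\epsilon/2$ wherever $H_z<M$. This proves part 2 and (8). ∎

Call the points of $\tau\mathbb Z^d$ *sites*. A site $z$ is *open* for $\nu$ if $T_\nu D_z\ge D_{z'}$ whenever $\|z'-z\|_1\le\tau$. A supersolution that dominates $D_z$ at an open site also dominates the droplets at the neighboring sites.

## V. Analysis of One-Dimensional Coupling

Given $\beta<\beta_{\rm IO}$, use Lemma 4 with $\eta=(s_+(\beta_{\rm IO})-s_2)/2$ and $\delta=\min\{\delta_0,\beta_{\rm IO}-\beta\}$, where $\delta_0$ is small and fixed. Then
$$D(0)-M\tau>s_2,\qquad \sup D<s_+(\beta). \tag{9}$$

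For any fluctuation $\rho$, we have $\int_{x-1}^{x+1}|\rho-1|\to0$ as $|x|\to\infty$. This integral is also at most $C\sqrt{I(\rho)}$ when $I(\rho)\le1$. Both facts follow from $\rho\ln\rho-\rho+1\ge c\min\{|\rho-1|^2,|\rho-1|\}$. Consequently, at either end of the line, (5) gives
$$h_\beta(\liminf S)\le\liminf T_{\beta\rho}S\le\limsup T_{\beta\rho}S\le h_\beta(\limsup S). \tag{10}$$

### A. Proof of Proposition 1

*Monotonicity.* A supersolution remains one when the load increases. Since $s_{\rm u}$ increases with the load, $E_{\rm n}$ is nondecreasing.

If $\rho$ is a barrier at $\beta<\beta'$, then $\rho'=\max\{1,\rho\beta/\beta'\}$ is a barrier at $\beta'$. Convexity of the cost gives $I(\rho')\le(\beta/\beta')I(\rho)$. Hence $\beta E_{\rm b}(\beta)$ is nonincreasing.

*Lower bounds.* We have $h_\beta(s_1)<s_1<s_{\rm u}$. By (5), the constant $s_1$ is a supersolution for $\beta\rho$ whenever $I(\rho)$ is small. Thus $E_{\rm n}>0$.

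If $I(\rho)\le c\delta^2$, every site is open by (5) and (7). A supersolution with $\liminf_{-\infty}S\ge s_+$ dominates some droplet by (9), and hence all of them. Then $\limsup_{+\infty}S>s_2$, so $\rho$ is not a barrier.

*Upper bounds on $E_{\rm n}$.* If $\rho\le1$, every site is open. Such a fluctuation is a nucleus as soon as some iterate $T^k_{\beta\rho}0$ dominates a droplet. Taking $\rho=0$ on $B_{R+1}$ and $\rho=1$ elsewhere shows $E_{\rm n}<\infty$.

Now let $\beta=\beta_{\rm BP}+\gamma$ with $\gamma$ small. The droplet can be chosen independently of $\gamma$. On $[0,\sup D]$ we have $h_{\beta_{\rm BP}-\gamma}(s)\ge s+c\gamma$. Hence $h^k_{\beta_{\rm BP}-\gamma}(0)\ge\sup D$ for some $k=O(1/\gamma)$. Lowering the load to $\beta_{\rm BP}-\gamma$ on $B_{R+k}$ gives a nucleus of cost $O(\gamma^2k)=O(\gamma)$.

*Upper bound on $E_{\rm b}$.* Let $\beta=\beta_{\rm IO}-\delta$ and $\beta_2=\beta_{\rm IO}+\delta$, and write $s_\pm^\circ=s_\pm(\beta_{\rm IO})$. Since $h'_{\beta_{\rm IO}}(s_\pm^\circ)<1$, we can fix a small $\omega>0$ with the following property. For small $\delta$, the map $T_\beta$ contracts the supremum norm by a factor $1-c_1<1$ on profiles within $2\omega$ of $s_+^\circ$, and likewise on profiles within $2\omega$ of $s_-^\circ$.

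Take $g$ from Lemma 3 at load $\beta_2$ with $b=M$. Choose the radius so large that $g(0)<s_-^\circ+\omega$. The profile $\tilde g(x)=g(\min\{x,0\})$ is a nonincreasing supersolution for $\beta_2$. For $x\le0$, this follows from $\tilde g\le g$. For $x>0$, it follows because $T_{\beta_2}\tilde g$ is nonincreasing. Hence $S=\min\{\tilde g,s_+^\circ+\omega\}$ is also a nonincreasing supersolution for $\beta_2$.

By (6), there is a closed interval $A$, of length bounded independently of $\delta$, such that $S$ is within $\omega$ of $s_+^\circ$ to the left of $A$ and within $\omega$ of $s_-^\circ$ to its right. Put $\gamma=C_1\delta$. Define $\beta\rho=e^\gamma\beta_2$ within distance $2$ of $A$, and $\rho=1$ elsewhere.

Within distance $1$ of $A$, (4) gives $T_{\beta\rho}(S+\gamma)\le S$. At all other points,
$$T_{\beta\rho}(S+\gamma)\le T_\beta(S+\gamma)\le T_{\beta_2}S+C\delta+(1-c_1)\gamma\le S+\gamma,$$
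provided that $C_1$ is large. For small $\delta$, the profile $S+\gamma$ has the limits required in Definition 1. Thus $\rho$ is a barrier of cost $O(\delta^2)$. ∎

### B. Two Auxiliary Lemmas

The first lemma removes intermediate behavior at infinity, at the price of an arbitrarily small change in the load.

**Lemma 5.** Let $\beta_{\rm BP}<\beta<\beta'<\beta_{\rm IO}$. Let $\rho$ be a fluctuation and $S$ a fixed point of $T_{\beta\rho}$. The profiles $S^{[k]}=T^k_{\beta'\rho}S$ are supersolutions for $\beta'\rho$ and decrease with $k$. At least one of the following holds.

- **(A)** For every $s<s_+(\beta)$, we have $S>s$ on arbitrarily long intervals arbitrarily far to the right.
- **(B)** For some $k$, we have $\limsup_{x\to+\infty}S^{[k]}<s_{\rm u}(\beta')$.

The same alternative holds at $-\infty$.

*Proof:* The first assertion follows from monotonicity. Fix $v\in(s_{\rm u}(\beta),s_{\rm u}(\beta'))$. If $S\ge v$ on arbitrarily long intervals arbitrarily far to the right, then (A) follows from (5) and $h_\beta^k(v)\uparrow s_+(\beta)$.

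Otherwise, there is $\ell$ such that every interval of length $\ell$ far enough to the right contains a point where $S<v$. Let $\tilde S$ be a locally uniform limit of translates $S(x_j+\cdot)$ with $x_j\to\infty$. Then $T_\beta\tilde S=\tilde S$ and $\min_{[-\ell,\ell]}\tilde S\le v$.

Put $\gamma=\ln(\beta'/\beta)$. For $|z|\le\gamma/M$ we have $\tilde S\le\tilde S_z+\gamma$, so (4) gives $T_{\beta'}\tilde S\le\tilde S_z$. By induction, $T^k_{\beta'}\tilde S\le\tilde S_{kz}$. For $k\ge M\ell/\gamma$ it follows that $T^k_{\beta'}\tilde S(0)\le v$.

This $k$ does not depend on $\tilde S$. Every sequence of translates has a convergent subsequence, along which $S^{[k]}(x_j)\to T^k_{\beta'}\tilde S(0)$. Therefore (B) holds. ∎

We use the large-deviation principle for Poisson measures [21], extended to the line by a projective limit [22, Sec. 4.6]. It states that $\mu$ satisfies a large-deviation principle in the vague topology, with speed $K$ and rate $I$. Here $I=\infty$ for measures without a density, and the sublevel sets of $I$ are compact.

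Every neighborhood of $\rho$ contains one that depends only on a bounded interval. The large-deviation lower bound and independence therefore give the following fact.

- **(O)** Let $I(\rho)<a_0$ and let $\mathcal O$ be a neighborhood of $\rho$. Then w.h.p. $\theta_z\mu\in\mathcal O$ for some site $z\in[-e^{a_0K},-e^{a_0K}/2]$. The same holds for the reflected interval.

The next lemma decomposes an exponentially long interval into isolated fluctuations of bounded cost. Fix an open neighborhood $\mathcal U$ of $1$, and call a site $z$ *calm* for a measure $\nu$ if $\theta_z\nu\in\mathcal U$. For a fluctuation, all sufficiently distant sites are calm.

**Lemma 6.** Let $0<a_0<a_1<\infty$. Suppose that each $\rho$ with $I(\rho)\le a_1$ is assigned a radius $r_\rho\ge2$ and an open neighborhood $\mathcal O_\rho$, on which all sites with $r_\rho\le|z|\le3r_\rho$ are calm. Then there is $r_*<\infty$ such that the following holds w.h.p. The sites of $[-e^{a_0K},e^{a_0K}]$ that are not calm for $\mu$ are covered by intervals $(z_j-r_j,z_j+r_j)$, where

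- each center $z_j$ is a site that is not calm;
- $\theta_{z_j}\mu\in\mathcal O_{\rho_j}$ and $r_j=r_{\rho_j}\le r_*$ for some $\rho_j$;
- distinct intervals are more than $2$ apart.

*Proof:* Cover $\{I\le a_1\}$ by finitely many of the sets $\mathcal O_\rho$, and let $r_*$ be their largest radius. The probability that $\mu$ lies outside their union is at most $e^{-K(a_1-o(1))}$. Thus w.h.p. every site of the interval can be assigned one of these neighborhoods.

Repeatedly select an uncovered site that is not calm and has the largest assigned radius. If $z_k$ is selected after $z_j$, then $r_k\le r_j$. Also $|z_k-z_j|>3r_j$, because $z_k$ is neither covered nor calm. The two intervals are therefore more than $r_j\ge2$ apart. ∎

### C. Proof of Theorem 1

The assertions on the position of $\beta_\dagger(a)$ follow from Proposition 1. Below, $\mu$ denotes the unrestricted Poisson process, and $\underline s$ belongs to the restricted system.

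#### 1) Loads below the threshold

By (U+) and monotonicity in the load, it suffices to treat $\beta_{\rm BP}<\beta<\beta_\dagger(a)$ and to prove that $\underline s\ge s_2$ w.h.p. on each bounded interval. Choose $\beta'\in(\beta,\beta_\dagger(a))$ and numbers
$$\min\{a,E_{\rm n}(\beta')\}<a_0<a_1<E_{\rm b}(\beta').$$
By (7) and Lemma 2, we can choose $\mathcal U$ so that a site calm for $\nu$ is open for $\beta\nu$. Restricting the arrivals only lowers the load, so $\underline s$ is a supersolution for $\beta\mu$.

*Step 1: Every fluctuation of cost at most $a_1$ transmits the droplet.* Let $I(\rho)\le a_1$. Choose a site $z_0>0$ such that all sites with $|z|\ge z_0$ are calm for $\rho$. The iterates $T^k_{\beta\rho}D_{-z_0}$ increase to a fixed point $S$, which dominates $D_z$ at every site $z\le-z_0$. By (9) and (10), $\liminf_{-\infty}S\ge s_+(\beta)$. Again by (10), $\liminf_{-\infty}S^{[k]}\ge s_+(\beta')$ for all $k$.

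Alternative (B) at $+\infty$ would make $\rho$ a barrier at $\beta'$, contrary to $a_1<E_{\rm b}(\beta')$. Hence (A) holds. There are then a site $z_1\ge z_0$ and an integer $k$ with
$$T^k_{\beta\rho}D_{-z_0}>\sup D\quad\text{on }z_1+B_R.$$
Choose a site $r_\rho\ge\max\{z_1,2\}$. Choose $\mathcal O_\rho$ so that this strict inequality persists and all sites with $z_0\le|z|\le3r_\rho$ remain calm. For $\nu\in\mathcal O_\rho$, every supersolution for $\beta\nu$ that dominates $D_{-r_\rho}$ then dominates $D_{r_\rho}$.

Apply Lemma 6 to these neighborhoods.

*Step 2: A droplet is created.* We show that w.h.p. $\underline s\ge D_{z_*}$ at a site $z_*\ge-e^{a_0K}$ such that $z_*\to-\infty$ and all sites within distance $r_*$ of $z_*$ are calm.

If $a<a_0$, take the largest site $z_*<-L_1-R-1$. In the restricted system the first iterate equals $M$ on $z_*+B_R$. Since $z_*$ is deterministic, the sites near it are calm for $\mu$ w.h.p.

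Otherwise there is a nucleus $\rho$ at $\beta'$ with $I(\rho)<a_0$. Apply Lemma 5 to the smallest fixed point of $T_{\beta\rho}$. Alternative (B) cannot hold at both ends, so after reflecting $\rho$ we may assume (A) at $+\infty$. There are then a site $z$ and an integer $k$ such that $T^k_{\beta\rho}0>\sup D$ on $z+B_R$ and all sites within distance $r_*$ of $z$ are calm. Both properties persist in a neighborhood of $\rho$. Fact (O) gives $z_*$.

*Step 3: The droplet reaches the origin.* The site $z_*$ lies in no covering interval. The droplet moves to the right through calm sites, and crosses each covering interval by Step 1. W.h.p. all sites within any fixed distance of the origin are calm, so no covering interval meets a given bounded interval. Thus $\underline s\ge D_z$ at all sites of that interval. The Lipschitz bound and (9) give $\underline s>s_2$ there.

#### 2) Loads above the threshold

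By Proposition 1, $E_{\rm b}$ is strictly decreasing where it is finite. For any $\beta'\in(\beta_\dagger(a),\beta_{\rm IO})$, we can therefore choose
$$E_{\rm b}(\beta')<a_0<a_1<\min\{a,E_{\rm n}(\beta')\}.$$
Let $\beta=e^{2\gamma}\beta'$, where $\gamma>0$ is small enough that $v=s_-(\beta')+\gamma<s_1$. Such loads come arbitrarily close to $\beta_\dagger(a)$. By (U−) and monotonicity, it suffices to prove that $\underline s\le v$ w.h.p. on each bounded interval.

By (4), $h_\beta(v)<v$. Choose $\mathcal U$ so that $T_{\beta\nu}v\le v$ on $z+B_1$ whenever $z$ is calm for $\nu$.

*Step 1: Every fluctuation of cost at most $a_1$ has a local supersolution.* If $I(\rho)\le a_1$, then $\rho$ is not a nucleus at $\beta'$. Take a supersolution for $\beta'\rho$ as in Definition 1. By (10), after finitely many iterations we obtain a continuous supersolution $S$ with $|S-s_-(\beta')|\le\gamma/2$ for large $|x|$.

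For a large $r_\rho$, define $\tilde S=S+\gamma$ on $[-r_\rho,r_\rho]$ and $\tilde S=v$ elsewhere. Then $S+\gamma/2\le\tilde S\le S+2\gamma$, so (4) gives
$$T_{\beta\rho}\tilde S\le T_{\beta'\rho}S\le S\le\tilde S-\gamma/2. \tag{11}$$
Choose $\mathcal O_\rho$ so that the calmness condition of Lemma 6 holds, and so that $T_{\beta\nu}\tilde S\le\tilde S$ on $B_{r_\rho+1}$ for all $\nu\in\mathcal O_\rho$. Apply Lemma 6.

*Step 2: A barrier protects against arbitrary conditions behind it.* Take a barrier $\rho$ at $\beta'$ with $I(\rho)<a_0$. Apply the preceding construction at the right end only. For large $r$, this gives a profile $\tilde S$ satisfying (11), with
$$\tilde S=v\ \text{ on }(r,\infty),\qquad \tilde S\ge s_+(\beta')+\gamma/2\ \text{ on }(-\infty,-r].$$
Since $h^k_\beta(M)\downarrow s_+(\beta)\le s_+(\beta')$, we can choose $k$ and then increase $r$ so that $T^k_{\beta\rho}M<\tilde S$ on $[-r-1,-r]$. We also take $r$ so large that all sites in $[r,\infty)$ are calm. For all $\nu$ in a neighborhood of $\rho$, the following then hold:

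- $T_{\beta\nu}\tilde S\le\tilde S$ on $[-r,r+1]$;
- $T^k_{\beta\nu}M\le\tilde S$ on $[-r-1,-r]$;
- all sites in $[r,r+r_*+3]$ are calm.

By (O), w.h.p. such a neighborhood occurs at a site $z_-\in[-e^{a_0K},-e^{a_0K}/2]$, and its reflection occurs at a site $z_+$ in the reflected interval. Since $a_0<a$, the restricted and unrestricted processes agree on the whole region involved.

*Step 3: The local supersolutions are joined.* Define $S^*$ on $[z_--r-1,z_++r+1]$ as follows. Near $z_\pm$, use the two barrier profiles. On each covering interval centered in $[z_-+r,z_+-r]$, use its profile from Step 1. Elsewhere, use $v$.

The pieces on which $S^*$ may differ from $v$ are more than $2$ apart, and all sites between them are calm. Since $T_{\beta\mu}$ has range one,
$$T_{\beta\mu}S^*\le S^*\quad\text{on }[z_--r,z_++r].$$
On the two remaining unit intervals, every iterate satisfies $s^{(i)}\le\underline s\le T^k_{\beta\mu}M\le S^*$. Induction from $s^{(0)}=0$ now gives $s^{(i)}\le S^*$ for all $i$. Finally, $S^*=v$ w.h.p. on each fixed bounded interval. ∎

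### D. Proof of Theorem 2

It suffices to take $\beta=12$. By (1), $\xi(1)\ge1/e$. Let $y_0=1/10$. Define $\rho(y)=1+\frac12\sqrt{y_0/y}$ on $(0,y_0]$ and $\rho=1$ elsewhere. The inequality $(1+u)\ln(1+u)-u\le u^{3/2}$ for $u\ge0$ gives
$$I(\rho)\le\sqrt2\,y_0<0.15.$$

Let $S=M$ on $(-\infty,0)$ and $S=1$ on $[0,\infty)$. For $y>0$, the $\rho$-mass of $[y-1,y]\cap[0,\infty)$ is at least $m(y)$, where $m(y)=\sqrt{y_0y}$ for $y\le y_0$ and $m(y)=\min\{y,1\}$ otherwise. Since $m$ is nondecreasing, for $x\ge0$ we have
$$T_{\beta\rho}S(x)\le\frac e{12}\int_0^1\frac{dy}{m(y)}=\frac e{12}(2+\ln10)<1.$$
On $[0,1]$ this inequality persists in a neighborhood of $\rho$. By (O), w.h.p. that neighborhood and its reflection occur at sites $z_-<0<z_+$ with $e^{0.2K}/2\le|z_\pm|\le e^{0.2K}$.

A given interval of length $0.9$ has $\mu$-mass below $1/4$ with probability at most $e^{-0.32K}$, by the Chernoff bound. Take a union bound over a grid of spacing $0.1$. W.h.p. every unit interval between $z_-$ and $z_+$ has mass at least $1/4$. Hence $T_{\beta\mu}1\le4e/12<1$ on $[z_-+1,z_+-1]$.

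The profile equal to $1$ on $[z_-,z_+]$ and $M$ elsewhere is therefore a supersolution, and $\underline s(0)\le1$. Since $s_+>s_2>1$ below $\beta_{\rm IO}$, Theorem 1 gives $\beta_\dagger\le12$. ∎

## VI. Analysis of Multi-Dimensional Coupling

We prove Theorem 3. Apply Lemma 4 with $\delta=\delta_K$. By monotonicity, it suffices to prove the first bound for $\beta=\beta_{\rm IO}-\delta$.

*Step 1: Closed sites are rare.* Let
$$\Delta(t)=\beta\int_{t+Q}\xi(D(y))\,(\mu(dy)-dy).$$
The Poisson exponential formula gives $\mathbb E\,e^{\pm\lambda\Delta(t)}\le e^{C\lambda^2/K}$ for $0\le\lambda\le cK$. Moreover,
$$|T_{\beta\mu}D(x)-T_\beta D(x)|\le M^2\int_{x+Q}|\Delta(t)|\,dt.$$
By Jensen's inequality and the Chernoff bound, the left side exceeds $\epsilon/4$ with probability at most $2e^{-cK\delta^2}$. It is $2M$-Lipschitz in $x$. A union bound over a net of $B_{R+1}$, together with (7), shows that a site fails to be open with probability at most $C\delta^{-2d}e^{-cK\delta^2}$.

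Use only the sites in the plane of the first two coordinates. Partition them into square blocks of side between $2R+5$ and $2R+6$. Call a block *good* if all its sites are open, and *bad* otherwise. Call two blocks *adjacent* if they share a side or a corner. Pairwise nonadjacent blocks are independent.

Each block has $O(\delta^{-4})$ sites. By choosing $C_0$ large, we ensure that a block is bad with probability $p\le K^{-2d-4}$.

*Step 2: There is a distant source.* Put $m=\lceil K^{d+1}\rceil$. Call a site *clear* if every block within $m+2$ blocks of it is good. A given site fails to be clear with probability $O(m^2p)=O(K^{-2})$.

Call $z$ a *source* if $z+B_{R+1}$ contains no user. At a source, $\underline s\ge D_z$. This event has probability at least $e^{-CKR^d}\ge e^{-m}$.

Being clear and being a source are both decreasing events for the Poisson process. Such events are positively correlated by the Harris inequality [23, Ch. 20], so their intersection has probability at least $e^{-m}/2$. The first $\lceil e^{2m}\rceil$ blocks on the first coordinate axis contain at least $ce^{2m}/m$ independent trials. They therefore contain a clear source, except with probability $o(1/K)$.

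*Step 3: The source is connected to the origin.* At most $C^m$ connected sets of $m$ blocks contain a given block. Each such set contains at least $m/9$ pairwise nonadjacent blocks. The probability that a connected set of $m$ bad blocks meets the axis segment is thus at most
$$\lceil e^{2m}\rceil\,C^mp^{m/9}=o(1/K).$$

Suppose that no such set exists, and that the origin and a source on the segment are both clear. Each bad cluster meeting the segment has diameter less than $m$ blocks, so it encloses neither the source nor the origin. By planar duality [24], the outer boundary of each such cluster is a circuit of good blocks joined through their sides. Following the axis and these circuits gives a path of open sites from the source to the origin. Therefore
$$\underline s(0)\ge D(0)\ge s_+(\beta_{\rm IO})-\eta.$$
This proves the first bound.

*Step 4: The second bound.* Take $\beta=\beta_{\rm IO}+\delta$, and now call $z$ open if $T_{\beta\mu}H_z\le H_{z'}$ whenever $\|z'-z\|_1\le\tau$. The inequality $\overline s\le H_z$ passes from an open site to its neighbors. Step 1 applies with (8) in place of (7).

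Fix a cubic grid of side $1/2$. Call $z$ a source if every grid cell meeting $z+B_{R+1}$ contains at least $AK$ users, where $A$ is a large constant. Every translate of $Q$ contains a cell. At a source we therefore have
$$\overline s\le T_{\beta\mu}M\le\frac1{\beta A\xi(M)}\le\inf H\quad\text{on }z+B_R,$$
and hence $\overline s\le H_z$. A source again has probability at least $e^{-CKR^d}$. Being clear and being a source are now both increasing events, so Steps 2 and 3 apply unchanged. They give $\overline s(0)\le H(0)\le s_-(\beta_{\rm IO})+\eta$.

*Step 5: Fixed loads.* Choose $\eta$ small, and use stationarity and the Lipschitz bound. On each bounded set, w.h.p. $\underline s\ge s_2$ if $\beta<\beta_{\rm IO}$, and $\overline s\le s_1$ if $\beta>\beta_{\rm IO}$. Since $\underline s\le\overline s$, criteria (U+) and (U−) give the limits of both fixed points. ∎

## VII. Conclusions

We have determined the asymptotic performance of iterative detection for long-packet CDMA with Poisson arrivals, when the extent of the system grows before the number of active users. In this regime the boundary is irrelevant and the dimension decides the threshold. One-dimensional coupling reaches a threshold strictly between the BP and IO thresholds, and that threshold stays bounded at high SNR. Coupling in two or more dimensions reaches the IO threshold with no initialization.

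Two questions remain open. One is the numerical value of $\beta_\dagger$, which requires solving the variational problems in Definition 1. The other is whether the same picture holds for finite packets, where the signatures and the noise also fluctuate.

## Appendix: Proof of Lemma 1

For a standard Gaussian variable $Z$, a change of measure gives
$$\xi(s)=\mathbb E\,\mathrm{sech}^2(s+\sqrt sZ)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ).$$
Tilt the law of $Z$ by $\mathrm{sech}(\sqrt sZ)$. Let $m$, $V$, and $W$ be the mean, variance, and third central moment of $Z^2$ under the tilted law. The variable $y=\sqrt sZ$ then has density proportional to $\mathrm{sech}(y)e^{-y^2/(2s)}$. Differentiating this exponential family gives
$$r(s):=-\frac{s\xi'(s)}{\xi(s)}=\frac{s+1-m}2,\qquad m'=\frac{V/2-m}{s},\qquad m''=\frac{2m-2V+W/4}{s^2}.$$

The derivative $m'$ is also the covariance of $Z^2$ with $-Z\tanh(\sqrt sZ)/(2\sqrt s)$. The latter decreases in $|Z|$, so $m'\le0$. Consequently $0<m\le1$ and $V\le2m$. Since $Z^2-m\ge-m$, we also have $W\ge-mV\ge-2$. It follows that
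$$\frac s2\le r<\frac{s+1}2,\qquad r'\ge\frac12,\qquad sr''\le\frac5{4s}.$$

The sign of $\Lambda'(s)$ is that of $\kappa(s)-\sigma^2$, where $\kappa=(1-1/r)/s$. Moreover,
$$\kappa'=-\frac{P}{r^2s^2},\qquad P=r(r-1)-sr'.$$
At a zero of $P$ we have $r(r-1)\ge s/2$, which forces $s>1+\sqrt2$. At such a point,
$$P'=2(r-1)r'-sr''=\frac{2s(r')^2}{r}-sr''\ge\frac s{s+1}-\frac5{4s}>0.$$
Thus $P$ has at most one zero.

The function $\kappa$ is negative for $s\le1$, is positive for large $s$, and tends to zero at infinity. It therefore increases strictly to a positive maximum $\sigma_c^2$ and then decreases strictly. For $\sigma\ge\sigma_c$, it follows that $\Lambda$ is strictly decreasing. For $\sigma<\sigma_c$, the equation $\kappa=\sigma^2$ has exactly two roots $s_1<s_2$. Both exceed $1$, and both are below $M$ because $\kappa<1/s$. ∎
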